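# COUNTING THE HESSIAN'S EIGENVALUES: TINY TRAINING SUBSPACES FORCE DEGENERATE SPECTRA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-layer linear network with scalar input has two exact properties at every width: its Hessian has at most four distinct eigenvalues, and gradient descent never leaves a plane. The second property was obtained from an explicit diagonalization of the Hessian. We ask whether, for general models, either property forces the other. We prove that confinement forces the spectrum. Suppose a loss is a smooth function of polynomials of degree at most $d$, and first-order training stays in $k$-dimensional subspaces. Then the number of distinct Hessian eigenvalues is bounded in terms of $k$ and $d$ alone, and the eigenvalues in the directions that training never visits are given by a $k\times k$ Wronskian computed inside the subspace. No architecture or symmetry is assumed. When gradient flow spans the subspace, we obtain a bound that tied autoencoders attain for every $k$. The reverse implication is false: we give a convolutional network with at most nine distinct Hessian eigenvalues whose training subspace is the whole parameter space. The reverse implication becomes true for the Jacobian of the entire training run. For a polynomial loss that is critical at the origin, the maximal number $s$ of distinct eigenvalues of this Jacobian satisfies $k\le s\le 2k+(d-2)(2^{k-1}-1)$.

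## 1 INTRODUCTION

**Motivation.** Two observations about neural networks are often made together. The Hessian spectrum consists of a bulk and a few outliers (Sagun et al., 2017), and gradients concentrate in a small subspace (Gur-Ari et al., 2018). The paper *Cracking the Hessian*, cited below as [CH], exhibits a model in which both are exact. For $x\mapsto\langle\mathbf w,\mathbf v\rangle x$, the Hessian has two outliers and two repeated bulk eigenvalues (their Theorem 3.1). Gradient descent, with any learning rates, stays in a plane determined by the initialization (their Corollary 3.1). In one solvable model, this coincidence could be an accident. We ask: *is a degenerate spectrum the same phenomenon as low-dimensional training?*

**Challenges in Relating the Two.** Confinement to a subspace $V$ makes the Hessian block diagonal with respect to $V\oplus V^\perp$. A single such subspace says nothing about the large block: adding any quadratic form on $V^\perp$ to the loss leaves training in $V$ unchanged. Any constraint must therefore come from the way the subspaces of neighbouring initializations fit together. In the other direction, a spectrum describes one point, whereas confinement concerns every point that training can reach.

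**Contributions.** We settle both directions. Specifically, we:

**(1).** Prove that confinement yields a formula for the bulk eigenvalues, and a bound on their number that is independent of the number of parameters (Sections 3.1 and 4.1).

**(2).** Improve the bound when gradient flow spans the subspace, and show that the improved bound is attained in every dimension (Section 3.2).

**(3).** Show that a degenerate Hessian does not confine training, even for a two-layer linear convolutional network with two samples (Section 4.2).

**(4).** Prove that low-dimensional training is equivalent to a degenerate spectrum of the training Jacobian, with a sharp bound on the dimension (Section 4.3).

## 2 RELATED WORK

**Degenerate Spectra and Small Subspaces.** *(i) Spectra:* Repeated Hessian eigenvalues have been found by computation in specific architectures (Singh et al., 2021; Singh & Hofmann, 2024; [CH]). They have also been derived from exact or approximate symmetries (Arjevani & Field, 2020; Arjevani, 2026; Kühn & Rosenow, 2026). *(ii) Subspaces:* Gur-Ari et al. (2018) and Song et al. (2025) study the top Hessian eigenspace during training. Yaras et al. (2023) find exact invariant subspaces in orthogonally initialized deep linear networks. *(iii) Training Jacobians:* Belrose & Scherlis (2024) study the Jacobian $J$ of the trained parameters with respect to the initial ones, and propose $\operatorname{rank}(J-I)$ as a dimension of training.

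**Prior Work and Limitations.** These works start from an architecture, a symmetry or an experiment. To our knowledge, none derives spectral degeneracy from confinement alone, or characterizes confinement by a count of eigenvalues.

The closest general results are geometric. Isoparametric submanifolds have few distinct principal curvatures, organized by a reflection group (Münzner, 1980; Terng, 1985), and they need not be group orbits (Ferus et al., 1981). In that theory the confining subspaces are the normal spaces of a foliation. We make no such assumption.

We borrow three ideas. Our Wronskian is a variant of the extactic polynomial, which detects invariant varieties of a vector field (Pereira, 2001). Its use here parallels the classical study of focal points of families of linear spaces (see De Poi & Mezzetti, 2007). The dimension count in Lemma A.4 adapts the fact that generic horizontal geodesics avoid the deeper strata of an orbit space (see Lytchak & Thorbergsson, 2010).

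## 3 THE HESSIAN SPECTRUM FROM THE TRAINING SUBSPACE

**Setup.** Let $\theta\in\mathbb R^P$ and $\ell=\Phi(f_1,\dots,f_n)$, where $\Phi$ is $C^2$ and the *features* $f_i(\theta)$ are polynomials of degree at most $d$, with $d\ge2$. Write $H=\nabla^2\ell$. By a *polynomial loss* we mean the case $n=1$, $f_1=\ell$. A general $\Phi$ accommodates cross-entropy or a softmax, and a ReLU network is covered on each open activation region. *Generic* means outside the zero set of a nonzero polynomial.

A *first-order method* is a recursion with fixed real coefficients,
$$\theta_{t+1}=a_t\theta_0+\sum_{j\le t}\sum_{i\le n}c_{tji}\nabla f_i(\theta_j).$$
For a polynomial loss this includes gradient descent, momentum, Nesterov's method and weight decay. The map $Y:\theta_0\mapsto\theta_T$ is a *training map*, and $DY$ is its *training Jacobian*. The set $\mathcal M$ of training maps contains $\mathrm{id}$ and each $\nabla f_i$. Running methods side by side or in succession shows that $\mathcal M$ is a vector space closed under composition.

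Call a linear subspace *stable* if every $\nabla f_i$ maps it into itself. The *training subspace*
$$V(\theta)=\{Y(\theta):Y\in\mathcal M\}$$
is the smallest stable subspace containing $\theta$. The *training dimension* is $k=\max_\theta\dim V(\theta)$. The maximum is attained generically, so any open set of initializations determines $k$.

If $V$ is stable and $x\in V$, the symmetric matrices $\nabla^2f_i(x)$ preserve $V$ and hence $V^\perp$. By the chain rule, so do $H(x)$ and every $DY(x)$. As in [CH], and regardless of magnitude, we call the eigenvalues on $V$ *outliers* and those on $V^\perp$ the *bulk*.

### 3.1 GENERAL MODELS

> **Theorem 3.1.** Let $N=k+(d-2)(2^{k-1}-1)$. There are $Y_1,\dots,Y_k\in\mathcal M$ with the following property. For generic $\theta$ and $V=V(\theta)$, the Wronskian
> $$\omega(x)=\det\nolimits_V\big(Y_1(x),\dots,Y_k(x)\big),\qquad x\in V,$$
> is a nonzero polynomial of degree at most $N$. For some distinct homogeneous irreducible factors $p_1,\dots,p_r$ of $\omega$, all nonzero at $\theta$, and some positive integers $m_a$,
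> $$\det\big(\lambda-H(x)|_{V^\perp}\big)=\prod_{a=1}^r\left(\frac{p_a\big(\lambda x-\nabla\ell(x)\big)}{p_a(x)}\right)^{m_a}\tag{1}$$
> at every $x\in V$ where the denominators are nonzero. The same formula holds with $(DY,Y)$ in place of $(H,\nabla\ell)$, for every $Y\in\mathcal M$.
>
> Consequently, at **every** point of $\mathbb R^P$, the Hessian and all training Jacobians have at most $k+N$ distinct eigenvalues.

The proof, in Appendix A.1, rests on one observation: the action of a training Jacobian on $V^\perp$ depends only on the endpoint of the run, and depends on it linearly.

**The Subspace Determines the Possible Curvatures Outside It.** The polynomial $\omega$ is computed from the restriction of the features to $V$. The other $P-k$ parameters only decide which factors occur in (1), and with which exponents. For quadratic features, which include two-layer linear networks with any weight sharing, there are at most $2k$ distinct eigenvalues.

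**Recovering the Known Bulks.** For the linear network of [CH], take $f_1=\langle\mathbf w,\mathbf v\rangle$. The plane $V$ has coordinates $(a,b)$, associated with $\mathbf w+\mathbf v$ and $\mathbf w-\mathbf v$, in which $\nabla f_1=(a,-b)$. With $Y_1=\mathrm{id}$ and $Y_2=\nabla f_1$ we get $\omega=-2ab$. Its two factors give $\lambda=\pm\Phi'$, which is their bulk $\pm\overline{\delta x}$.

Their ReLU network has one such feature per cell. Their self-attention layer has the features $\langle\mathbf w_Q,\mathbf w_K\rangle$ and $w_V$, so $k=3$ and again $\omega\propto ab$.

**An Interpretation of Bulk Eigenvalues.** The reciprocal of a bulk eigenvalue is a learning rate from which training cannot fully recover.

> **Corollary 3.1.** Let $\theta$ be generic and let $\lambda\ne0$ be a bulk eigenvalue of $H(\theta)$. Then $V\big(\theta-\lambda^{-1}\nabla\ell(\theta)\big)$ is a proper subspace of $V(\theta)$.

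In the linear network, such a step makes $\mathbf w=\pm\mathbf v$, and this equality persists.

### 3.2 SUBSPACES SPANNED BY GRADIENT FLOW

> **Theorem 3.2.** Suppose $n=1$ and some gradient-flow trajectory of $f_1$ spans a space of dimension $k$. Then Theorem 3.1 holds with $Y_1=\mathrm{id}$, $Y_{j+1}=DY_j\cdot\nabla f_1$, and
> $$N=k+(d-2)\binom k2.$$
> For every $k$, the resulting bound $k+N$ is attained by the tied autoencoder loss $\ell(W)=\frac14\|W^\top W-I\|_F^2$, where $W\in\mathbb R^{m\times k}$ and $m>k$.

The proof is in Appendix A.2. The two values of $N$ coincide when $k\le3$ or $d=2$.

## 4 HOW FAR THE IMPLICATION EXTENDS

Throughout this section, $\ell$ is a polynomial loss of degree at most $d$. The proofs are in Appendices A.3–A.5.

### 4.1 CONFINEMENT OF GRADIENT DESCENT ALONE

A bound independent of $P$ survives if only the iterates of plain gradient descent are known to be confined.

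> **Proposition 4.1.** Suppose that, for each $\theta$ in a nonempty open set, the gradient descent iterates from $\theta$ under all learning-rate schedules together span a space of dimension at most $\kappa$. Then $H$ has at most $\kappa+1+\sum_{j=0}^{\kappa-1}(d-1)^j$ distinct eigenvalues at every point.

### 4.2 A DEGENERATE HESSIAN DOES NOT CONFINE TRAINING

Let $m\ge3$ be odd. Consider the network that circularly convolves both rows of a $2\times m$ image with one filter $\mathbf v\in\mathbb R^m$, and then applies a linear readout $\mathbf w\in\mathbb R^{2m}$. Train it with the squared loss on two images:

- $(e_0,\,0)$ with label $1$;
- $\frac12(e_1-e_{-1},\,e_1+e_{-1})$ with label $0$.

Let $\delta\in\mathbb R^2$ be the vector of residuals, so that $\ell=\frac12\|\delta\|^2$.

> **Proposition 4.2.** At every point, all but at most six Hessian eigenvalues of this network lie in $\{0,\pm\|\delta\|\}$. Nevertheless, its training dimension is $k=P=3m$.

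The spectrum has the same shape as those in [CH]: a symmetric bulk set by the residual, and a bounded number of outliers. Their Corollary 3.1 thus depends on their eigenvectors, and cannot be inferred from a spectrum of this shape.

### 4.3 A DEGENERATE TRAINING JACOBIAN DOES

The Hessian describes one step, whose Jacobian is $I-\eta H$. Longer runs also record how the eigenspaces move. Let $s$ be the largest number of distinct complex eigenvalues of $DY(\theta)$, over all $Y\in\mathcal M$ and $\theta\in\mathbb R^P$.

> **Theorem 4.1.** If $\nabla\ell(0)=0$, then
> $$k\;\le\;s\;\le\;2k+(d-2)(2^{k-1}-1).$$
> In particular, a family of such losses of bounded degree has bounded training dimension if and only if its training Jacobians have a bounded number of distinct eigenvalues.

The lower bound is an equality for $\ell=\frac12\theta^\top A\theta$, where $k$ and $s$ both count the distinct eigenvalues of $A$. The hypothesis holds for bias-free linear networks of depth at least two, with any weight sharing. It cannot be dropped: for $b\ne0$ and $P\ge2$, the loss $\frac12\|\theta-b\|^2$ has $k=2$ and $s=1$.

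**One Typical Run Suffices.** The number of distinct eigenvalues of a polynomial family of matrices is maximal generically. For $T$ large enough, almost every initialization and almost every $T$-step method therefore attain $s$. This includes arbitrarily small perturbations of any $T$-step gradient descent run.

**Comparison With the Rank of $J-I$.** In the linear network of [CH] at width $m$, the bulk eigenvalues of the gradient descent Jacobian are $\prod_t(1\mp\eta_t\overline{\delta x}_t)$. Typically $\operatorname{rank}(J-I)\ge2m-2$, although training is planar. The number of distinct eigenvalues is at most four.

## 5 CONCLUSION AND DISCUSSION

**Summary.** Exact low-dimensional training forces a degenerate Hessian spectrum, with a bulk that can be computed inside the training subspace. The converse fails for the Hessian and holds for the training Jacobian.

**Limitations and Future Work.** Our results concern exact confinement from an open set of initializations. The confinement observed in large networks is approximate, and we prove no stability estimate for it. Formula (1) reduces the bulk to polynomial equations of bounded degree, but we do not claim that these are solvable by radicals. For $d>2$, the general value of $N$ is exponential in $k$. We do not know whether the quadratic value in Theorem 3.2 holds without the spanning hypothesis, or whether the lower bound in Theorem 4.1 can always be reached by plain gradient descent.

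## REPRODUCIBILITY STATEMENT

All results are proved in Appendix A. None relies on numerical computation.

## REFERENCES

[CH] *Cracking the Hessian: Closed-form Hessian spectra for fundamental neural networks.* Manuscript.

Y. Arjevani. Eigenvalues of the Hessian in deep learning: The origin of symmetry and its breaking. arXiv:2610.09919, 2026.

Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: A tale of symmetry. *NeurIPS*, 2020.

N. Belrose and A. Scherlis. Understanding gradient descent through the training Jacobian. arXiv:2412.07003, 2024.

G. Bredon. *Introduction to Compact Transformation Groups.* Academic Press, 1972.

P. De Poi and E. Mezzetti. On congruences of linear spaces of order one. *Rend. Istit. Mat. Univ. Trieste*, 2007.

D. Ferus, H. Karcher, and H. F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, 1981.

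G. Gur-Ari, D. Roberts, and E. Dyer. Gradient descent happens in a tiny subspace. arXiv:1812.04754, 2018.

M. Kühn and B. Rosenow. Explaining near-zero Hessian eigenvalues through approximate symmetries in neural networks. arXiv:2607.07845, 2026.

A. Lytchak and G. Thorbergsson. Curvature explosion in quotients and applications. *J. Differential Geom.*, 2010.

H. F. Münzner. Isoparametrische Hyperflächen in Sphären. *Math. Ann.*, 1980; part II, 1981.

J. V. Pereira. Vector fields, invariant varieties and linear systems. *Ann. Inst. Fourier*, 2001.

L. Sagun, U. Evci, V. U. Güney, Y. Dauphin, and L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.

H. Samelson. Über die Sphären, die als Gruppenräume auftreten. *Comment. Math. Helv.*, 1940.

S. P. Singh, G. Bachmann, and T. Hofmann. Analytic insights into structure and rank of neural network Hessian maps. *NeurIPS*, 2021.

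S. P. Singh and T. Hofmann. Closed form of the Hessian spectrum for some neural networks. *High-dimensional Learning Dynamics Workshop*, 2024.

M. Song, K. Ahn, and C. Yun. Does SGD really happen in tiny subspaces? *ICLR*, 2025.

C.-L. Terng. Isoparametric submanifolds and their Coxeter groups. *J. Differential Geom.*, 1985.

W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control*, 1967.

C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, and Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.

## A PROOFS

### A.1 GENERAL MODELS

> **Lemma A.1.** There are $Y_1,\dots,Y_k\in\mathcal M$, linearly independent at generic points, with $Y_1=\mathrm{id}$ and $\deg Y_j\le1+2^{j-2}(d-2)$ for $j\ge2$.

*Proof.* If $Y,Z\in\mathcal M$, then $Y\circ(\mathrm{id}+\varepsilon Z)\in\mathcal M$ for all real $\varepsilon$. By interpolation, its coefficients in $\varepsilon$ lie in $\mathcal M$. In particular $DY\cdot Z\in\mathcal M$.

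Suppose $Y_1,\dots,Y_j$ have been chosen, with $j<k$. On the open set where they are independent, let $U(x)$ be their span. We claim that one of the maps $\nabla f_i$ or $DY_a\cdot Y_b$, with $a,b\le j$, takes a value outside $U(x)$ at some such $x$.

Suppose not. Along an integral curve of $Y_b$, the derivative of each $Y_a$ lies in $U$, so $U$ is constant. The curve starts at $x=Y_1(x)\in U(x)$ and has velocity in $U(x)$, so it stays in $U(x)$. Composing the flows of $Y_1,\dots,Y_j$ for short times therefore fills a neighbourhood of $x$ in $U(x)$. On this neighbourhood every $\nabla f_i$ takes values in $U(x)$. The gradients are polynomial, so $U(x)$ is stable. Hence $\dim V(x)\le j<k$ on an open set, a contradiction.

Take $Y_{j+1}$ to be the map provided by the claim. Since $DY_1\cdot Y_1=Y_1$, the map $Y_2$ is one of the $\nabla f_i$ and has degree at most $d-1$. The remaining bounds follow by induction from $\deg(DY_a\cdot Y_b)\le\deg Y_a+\deg Y_b-1$. $\square$

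*Proof of Theorem 3.1.* Fix $\theta$ at which the $Y_j$ are independent, and let $V=V(\theta)$. Then $\omega(\theta)\ne0$ and $\deg\omega\le\sum_j\deg Y_j\le N$.

**The bulk block depends only on the endpoint.** Suppose $Y\in\mathcal M$ and $Y(\theta)=0$. Since $k$ is the maximal dimension, near $\theta$ in $\mathbb R^P$ we can write $Y=\sum_j\alpha_jY_j$, with smooth functions $\alpha_j$ vanishing at $\theta$. Thus $DY(\theta)=\sum_jY_j(\theta)\,d\alpha_j$ has range in $V$. It also preserves $V^\perp$, so it vanishes on $V^\perp$.

We may therefore define a linear map $E:V\to\operatorname{End}(V^\perp)$ by
$$E\big(Y(\theta)\big)=DY(\theta)|_{V^\perp}.$$
It satisfies $E(\theta)=I$. Every $x\in V$ equals $Z(\theta)$ for some $Z\in\mathcal M$, and the chain rule for $Y\circ Z$ gives
$$E\big(Y(x)\big)=DY(x)|_{V^\perp}\,E(x)\qquad(x\in V,\ Y\in\mathcal M).\tag{2}$$

We have $H=\sum_i\Phi_i\nabla^2f_i+\sum_{i,j}\Phi_{ij}\nabla f_i\nabla f_j^\top$, and the second sum vanishes on $V^\perp$. Applying (2) to each $\nabla f_i$ gives $E(\nabla\ell(x))=H(x)|_{V^\perp}E(x)$. Put $p=\det E$, a homogeneous polynomial on $V$ with $p(\theta)=1$. By linearity of $E$,
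$$\det\big(\lambda-H(x)|_{V^\perp}\big)\,p(x)=p\big(\lambda x-\nabla\ell(x)\big),\tag{3}$$
and likewise for $(DY,Y)$.

**The factors of $p$ divide the Wronskian.** Cramer's rule gives polynomials $c_j$ on $V$ with $\omega(x)\,\theta=\sum_jc_j(x)Y_j(x)$. Applying $E$ and using (2),
$$\omega(x)\,I=\Big(\sum_jc_j(x)\,DY_j(x)|_{V^\perp}\Big)E(x).$$
Taking determinants shows that $p$ divides $\omega^{P-k}$. So $p$ is a constant times $\prod_ap_a^{m_a}$, where the $p_a$ are distinct irreducible factors of $\omega$. They are homogeneous and nonzero at $\theta$ because $p$ is. Now (3) gives (1).

**Counting.** At $x=\theta$ there are at most $\sum_a\deg p_a\le N$ distinct bulk eigenvalues and at most $k$ outliers. This proves the count on a dense set of $\theta$. Having more than $k+N$ distinct eigenvalues is an open condition, so the count holds everywhere. $\square$

*Proof of Corollary 3.1.* For $y=\theta-\lambda^{-1}\nabla\ell(\theta)$, the matrix $E(y)=I-\lambda^{-1}H(\theta)|_{V^\perp}$ is singular. If $\theta=Y(y)$ for some $Y\in\mathcal M$, then (2) would give $I=DY(y)|_{V^\perp}E(y)$, which is impossible. So $\theta\notin V(y)$, while $V(y)\subseteq V(\theta)$. $\square$

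### A.2 SUBSPACES SPANNED BY GRADIENT FLOW

*Proof of Theorem 3.2.* The stated maps lie in $\mathcal M$, and $\deg Y_j\le1+(j-1)(d-2)$. Along a trajectory of $\dot x=-\nabla f_1(x)$ we have $Y_j(x(t))=(-1)^{j-1}x^{(j-1)}(t)$. If the trajectory spans $k$ dimensions, its coordinates in that span are linearly independent analytic functions, so their Wronskian is not identically zero. Thus the $Y_j$ are generically independent. The proof of Theorem 3.1 then applies, with $\sum_j\deg Y_j\le k+(d-2)\binom k2$.

**Attaining the bound.** For the autoencoder, $d=4$ and $\nabla\ell=W(W^\top W-I)$. After orthogonal changes of basis, $W=\sum_{i\le k}s_ie_{ii}$, where the $e_{ij}$ are matrix units. The diagonal matrices form a stable subspace of dimension $k$.

On this subspace the flow has the solutions $s_i(t)=(1+c_ie^{-2t})^{-1/2}$. For distinct $c_i>0$ they are linearly independent, as one sees by expanding in $e^{-2t}$ and using a Vandermonde determinant. So the training dimension is $k$, and the spanning hypothesis holds.

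The Hessian acts by $X\mapsto X(W^\top W-I)+W(X^\top W+W^\top X)$. Its eigenpairs are:

| Eigenvector | Eigenvalue |
|---|---|
| $e_{ii}$ | $3s_i^2-1$ |
| $e_{ai}$, $a>k$ | $s_i^2-1$ |
| $e_{ij}\pm e_{ji}$, $i<j\le k$ | $s_i^2\pm s_is_j+s_j^2-1$ |

Generically these are $2k+k(k-1)=k+N$ distinct numbers. $\square$

### A.3 GRADIENT DESCENT ALONE

*Proof of Proposition 4.1.* The hypothesis is a family of polynomial identities, so it holds for all $\theta$ and all real learning rates. Let $U(\theta)$ be the span of all iterates, including $\theta$. We may assume that $\kappa$ is its generic dimension.

Write $T_\eta=\mathrm{id}-\eta\nabla\ell$, and let $U_j(\theta)$ be the span of the iterates after at most $j$ steps. Then $U_{j+1}(\theta)=\sum_\eta U_j(T_\eta\theta)$, and by continuity finitely many $\eta$ may be omitted from this sum. So if $U_{j+1}=U_j$ generically, then $U_{j+2}=U_{j+1}$ generically. The generic dimensions therefore increase strictly until they reach $\kappa$.

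We can thus choose generically independent gradient descent maps $Y_1,\dots,Y_\kappa$, where $Y_j$ takes at most $j-1$ steps. The polynomial map $\Omega=Y_1\wedge\dots\wedge Y_\kappa$ has degree at most $\sum_{j<\kappa}(d-1)^j$. Since $\theta$ and all the $Y_j(T_\eta\theta)$ lie in $U(\theta)$, we have identically
$$\theta\wedge\Omega(T_\eta\theta)=0.$$

Suppose $\Omega(\theta)\ne0$ and $H(\theta)u=\lambda u$, with $\lambda\ne0$ and $u\ne0$. Differentiate the identity in the direction $u$ at $\eta=1/\lambda$. Since $DT_\eta(\theta)u=0$, we get $u\wedge\Omega(T_{1/\lambda}\theta)=0$. There are two possibilities:

- $\Omega(T_{1/\lambda}\theta)=0$. This happens for at most $\deg\Omega$ values of $\lambda$.
- $u\in U(\theta)$. This happens for at most $\kappa$ values of $\lambda$.

Adding the possible eigenvalue $0$ gives the bound for generic $\theta$, and hence for all $\theta$. $\square$

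### A.4 THE CONVOLUTIONAL NETWORK

*Proof of Proposition 4.2.* Let $S$ be the cyclic shift, $K=\frac12(S-S^\top)$ and $C=\frac12(S+S^\top)$. With $\theta=(\mathbf v,\mathbf w)$, the two outputs are $g_i=\frac12\theta^\top A_i\theta$, where
$$A_i=\begin{pmatrix}0&B_i^\top\\B_i&0\end{pmatrix},\qquad B_1=\begin{pmatrix}I\\0\end{pmatrix},\qquad B_2=\begin{pmatrix}K\\C\end{pmatrix}.$$

**The spectrum.** Since $K^\top=-K$ and $C^2-K^2=I$, the matrix $B=\delta_1B_1+\delta_2B_2$ satisfies $B^\top B=\|\delta\|^2I$. So $\delta_1A_1+\delta_2A_2$ has the eigenvalues $0$, $\|\delta\|$ and $-\|\delta\|$, each $m$ times. The Hessian differs from it by a matrix of rank at most two, which lowers each multiplicity by at most two.

**The training subspace.** Let $\theta$ be generic and $V=V(\theta)$. We have
$$\nabla\ell(x)=-A_1x+g_1(x)A_1x+g_2(x)A_2x.$$
Scaling $x\in V$ separates the linear and cubic terms. Hence $A_1V\subseteq V$ and $g_2(x)A_2x\in V$. Since $g_2(\theta)\ne0$, it follows that $A_2V\subseteq V$.

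Because $m$ is odd, $C$ is invertible, so the ranges of $B_1$ and $B_2$ are complementary in $\mathbb R^{2m}$. Each $B_iB_i^\top$ is the orthogonal projection onto the range of $B_i$. The eigenspace of $A_1^2+A_2^2$ for the eigenvalue $2$ is therefore exactly $\mathbb R^m\times\{0\}$. Projecting $\theta$ onto this eigenspace gives $(\mathbf v,0)\in V$.

On this eigenspace $A_1A_2$ acts as $K$. The eigenvalues $\mathrm i\sin(2\pi j/m)$ of $K$ are distinct for odd $m$, so a generic $\mathbf v$ is a cyclic vector. Hence $\mathbb R^m\times\{0\}\subseteq V$. Applying $A_1$ and $A_2$ gives $V=\mathbb R^{3m}$. $\square$

### A.5 THE TRAINING JACOBIAN

The upper bound in Theorem 4.1 is part of Theorem 3.1. For the lower bound, restrict $\ell$ to a training subspace $V$ of dimension $k$, and normalize $\ell(0)=0$. The training maps of $\ell|_V$ are the restrictions of those of $\ell$. Call $\theta\in V$ *generating* if $V(\theta)=V$. Generic points of $V$ are generating.

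We must find a training Jacobian with simple spectrum on $V$. We first show that, on each nonquadratic irreducible part of the loss, only continuous orthogonal symmetries constrain the Jacobian. We then show that these constraints cannot force a repeated eigenvalue.

Let $\mathfrak B\subseteq\operatorname{End}(V)$ be the unital algebra generated by the Hessians $H(x)$, $x\in V$. By the chain rule, it contains all training Jacobians.

> **Lemma A.2.** There is an orthogonal decomposition $V=\bigoplus_iV_i$ with $\ell(x)=\sum_i\ell_i(x_i)$ and $\mathfrak B=\bigoplus_i\operatorname{End}(V_i)$. If $\deg\ell_i\le2$, then $V_i$ is a line and $\nabla\ell_i$ is linear.

*Proof.* The algebra $\mathfrak B$ is closed under transposition, so $V$ is an orthogonal sum of irreducible invariant subspaces $V_i$. All Hessians are block diagonal, so $\ell$ is the sum of its restrictions $\ell_i$ to the $V_i$. If $\deg\ell_i\le2$, its Hessian $H_i$ is constant, and irreducibility makes $V_i$ a line. Its gradient is linear because $\nabla\ell(0)=0$.

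By the double centralizer theorem, it remains to show that any operator commuting with $\mathfrak B$ is block diagonal with scalar blocks.

A nonzero block $M:V_i\to V_j$, with $i\ne j$, is invertible by Schur's lemma. It satisfies $H_j(x_j)M=MH_i(x_i)$ for independent $x_i$ and $x_j$. So both spaces are lines with the same constant Hessian. Every training map then acts as a scalar on $V_i\oplus V_j$, which contradicts the existence of a generating point.

The symmetric part of a diagonal block is scalar, by irreducibility. Its skew part $M$ is either zero or invertible. The third derivative $\tau$ of $\ell_i$ at any point satisfies
$$\tau(Ma,b,c)=-\tau(a,Mb,c)=\tau(a,b,Mc)=-\tau(Ma,b,c).$$
If $M$ were invertible, then $\tau=0$ and $V_i$ would be a line, on which no skew operator is invertible. So $M=0$. $\square$

Training maps act separately on the $V_i$, and we write $Y=(Y^i)_i$. If $\deg\ell_i\ge3$, let $\mathfrak g_i$ be the Lie algebra of the compact group of orthogonal maps preserving $\ell_i$. Training commutes with this group, so
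$$DY^i(x)\,\xi x=\xi Y^i(x)\qquad(\xi\in\mathfrak g_i,\ x\in V_i).\tag{4}$$
If $\theta$ is generating, the vectors $Y^i(\theta_i)$ fill $V_i$. By (4), the map $\xi\mapsto\xi\theta_i$ is then injective on $\mathfrak g_i$.

For $\deg\ell_i\ge3$, define
$$\mathcal J_i=\{J\in\operatorname{End}(V_i):\ \text{there is }y_i\in V_i\text{ with }J\xi\theta_i=\xi y_i\text{ for all }\xi\in\mathfrak g_i\}.$$
For $\deg\ell_i\le2$, set $\mathcal J_i=\operatorname{End}(V_i)$. Each $\mathcal J_i$ is a vector space containing $I$.

> **Lemma A.3.** If $\theta$ is generating, every element of $\bigoplus_i\mathcal J_i$ equals $DY(\theta)$ for some $Y\in\mathcal M$.

*Proof.* **Runs that end at zero.** Let $\mathcal I=\{DY(\theta):Y\in\mathcal M,\ Y(\theta)=0\}$. Take such a $Y$, and take $x=Z(\theta)$ with $Z\in\mathcal M$. The coefficient of $\varepsilon$ in $\nabla\ell\circ(Z+\varepsilon Y)$ is $(H\circ Z)\,Y\in\mathcal M$. This map vanishes at $\theta$ and has Jacobian $H(x)DY(\theta)$ there.

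So $\mathcal I$ is a left ideal of $\mathfrak B$. By Lemma A.2 and the description of left ideals of a matrix algebra, there are subspaces $O_i\subseteq V_i$ such that
$$\mathcal I=\{J\in\mathfrak B:\ JO_i=0\text{ for all }i\}.$$

**Constraints come from symmetries.** We claim that $O_i\subseteq\mathfrak g_i\theta_i$ when $\deg\ell_i\ge3$. For $u\in O_i$, the rule $B(Y(\theta))=DY(\theta)u$ defines a linear map $B:V\to V_i$ with $B\theta=u$. As in (2), the chain rule gives $BY(x)=DY(x)Bx$ for all $x\in V$ and $Y\in\mathcal M$. Taking $Y=\nabla\ell$ yields
$$\nabla\langle Bx,\nabla\ell(x)\rangle=(B+B^\top)\nabla\ell(x).\tag{5}$$
Differentiating shows that $(B+B^\top)H(x)$ is symmetric. So $B+B^\top$ commutes with $\mathfrak B$, and is scalar on each block. Since $B$ has range in $V_i$, it vanishes on the other blocks. On $V_i$ it equals $cI+\xi$, with $\xi$ skew.

Integrating (5) gives $\langle Bx,\nabla\ell_i(x)\rangle=2c\,\ell_i(x)$ on $V_i$. Let $h$ be the top homogeneous part of $\ell_i$, of degree $j\ge3$. By Euler's identity,
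$$\langle\xi x,\nabla h(x)\rangle=c\,(2-j)\,h(x).$$
At a maximum of $|h|$ on the unit sphere, $\nabla h(x)$ is parallel to $x$, so the left side vanishes. Hence $c=0$. It follows that $\langle\xi x,\nabla\ell_i(x)\rangle=0$, so $\xi\in\mathfrak g_i$ and $u=\xi\theta_i$.

**Realizing a Jacobian.** Take $J=\bigoplus_iJ_i$ with its vectors $y_i$. When $\deg\ell_i\le2$, set $y_i=J_i\theta_i$. Choose $Y\in\mathcal M$ with $Y(\theta)=(y_i)_i$.

If $\deg\ell_i\le2$, then $Y^i$ is linear on a line and $\theta_i\ne0$, so $DY^i=J_i$. Otherwise, (4) shows that $DY^i(\theta_i)$ and $J_i$ agree on $\mathfrak g_i\theta_i\supseteq O_i$. Thus $J-DY(\theta)\in\mathcal I$. Adding the corresponding training map to $Y$ finishes the proof. $\square$

The next lemma uses two standard facts.

1. An orthogonal representation of a compact group has finitely many orbit-type strata, and each is a submanifold (Bredon, 1972). They are semialgebraic because the group is real algebraic. The tangent space of the stratum through $z$ is $\mathfrak gz\oplus\mathcal N_0$, where $\mathcal N_0$ is the part of $(\mathfrak gz)^\perp$ fixed by the stabilizer $G_z$.
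2. A sphere of positive dimension that is diffeomorphic to a Lie group has dimension $1$ or $3$ (Samelson, 1940).

> **Lemma A.4.** Let $G\subseteq O(e)$ be compact and connected, of dimension $\gamma\ge1$. Suppose the map $\rho(x):\mathfrak g\to\mathbb R^e$, $\xi\mapsto\xi x$, is injective for some $x$. Then the greatest common divisor $\Delta$ of the $\gamma\times\gamma$ minors of $\rho$ is squarefree.

*Proof.* Suppose $q^2$ divides $\Delta$, with $q$ real, irreducible and nonconstant. The group preserves the span of the minors, so it preserves $\Delta$ up to scale. Being connected, it preserves $q$ up to scale. A compact connected group has no nontrivial real character, so $q$ is invariant.

Let
$$\mathcal X=\{(x,\nu):\ \rho(x)\text{ is injective},\ \ \nu\perp\mathfrak gx,\ \ \langle\nabla q(x),\nu\rangle\ne0\}.$$
This is a manifold of dimension $2e-\gamma$. It is nonempty, since we may take $\nu=\nabla q(x)$ at a generic $x$.

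**Each such line meets $\{q=0\}$ at a real point.** Fix $(x,\nu)\in\mathcal X$. The matrix $\rho(x)^\top\rho(\nu)$ is symmetric, because
$$\langle\xi x,\zeta\nu\rangle-\langle\zeta x,\xi\nu\rangle=\langle[\xi,\zeta]x,\nu\rangle=0.$$
Since $\rho(x)^\top\rho(x)$ is positive definite, the polynomial $\det\big(\rho(x)^\top\rho(x+t\nu)\big)$ is nonzero and has only real roots. By the Cauchy–Binet formula, it is divisible by the nonconstant polynomial $q(x+t\nu)$. So $q(z)=0$ for some real point $z=x+t_0\nu$.

**The order of vanishing.** Let $\mathfrak g_z=\ker\rho(z)$. Its dimension $\mu$ is at least $1$, because $\Delta(z)=0$. Split the normal space $\mathcal N=(\mathfrak gz)^\perp$ orthogonally as $\mathcal N_0\oplus\mathcal N_1$, where $\mathcal N_0$ is the part fixed by $G_z$. We have $\nu\in\mathcal N$, and we write $\nu_1$ for its component in $\mathcal N_1$.

The map $\xi\mapsto\xi\nu=\xi\nu_1$ is injective on $\mathfrak g_z$, since $\xi z=\xi\nu=0$ implies $\xi x=0$. Its values lie in $\mathcal N_1$ and are orthogonal to $\nu_1\ne0$. Hence
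$$\dim\mathcal N_1\ge\mu+1.\tag{6}$$

Extend a basis of $\mathfrak g_z$ to a basis of $\mathfrak g$. The first $\mu$ columns of $\rho(x+t\nu)$ are then $(t-t_0)\xi\nu$, where the vectors $\xi\nu\in\mathcal N$ are independent. At $t=t_0$, the other columns form a basis of $\mathcal N^\perp$. The wedge of all the columns therefore vanishes to order exactly $\mu$, and so
$$\operatorname{ord}_{t_0}\Delta(x+t\nu)\le\mu.\tag{7}$$

**A dimension count.** The stratum $\mathcal S$ through $z$ has codimension $\dim\mathcal N_1$. By (6), $\dim\mathcal S\le e-\mu-1$. Let $\mathcal Z\subseteq\mathcal S$ be semialgebraic. The pairs $(z'-t\nu',\nu')$, with $z'\in\mathcal Z$, $\nu'\perp\mathfrak gz'$ and $t\in\mathbb R$, form a set of dimension at most
$$\dim\mathcal Z+(e-\gamma+\mu)+1.$$
This is smaller than $\dim\mathcal X$ unless $\dim\mathcal Z=\dim\mathcal S=e-\mu-1$.

There are finitely many strata. In each, the boundary of $\mathcal S\cap\{q=0\}$ relative to $\mathcal S$ has smaller dimension than $\mathcal S$. We may therefore choose $(x,\nu)\in\mathcal X$ so that equality holds in (6) and $q$ vanishes on a neighbourhood of $z$ in $\mathcal S$.

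**The contradiction.** With equality in (6), the orbit of $\nu_1$ under the identity component $G_z^0$ is open and closed in a $\mu$-sphere of $\mathcal N_1$. So $G_z^0$ is a finite cover of that sphere. For $\mu\ge2$ the cover is a diffeomorphism, and hence $\mu\le3$.

On the other hand, $\nabla q(z)$ is normal to the orbit and fixed by $G_z$. It thus lies in $\mathcal N_0\subseteq T_z\mathcal S$. Since $q$ vanishes on $\mathcal S$ near $z$, we get $\nabla q(z)=0$. So $q(x+t\nu)$ vanishes to order at least $2$ at $t_0$, and $\Delta(x+t\nu)$ vanishes to order at least $4$. This contradicts (7). $\square$

Finally, we use the pole assignment theorem (Wonham, 1967) in its dual form. Let $J_0$ be a real operator, let $O$ be a subspace, and let $U$ be the largest $J_0$-invariant subspace of $O$. Write $\chi_U$ for the characteristic polynomial of $J_0|_U$. Then, for every real monic polynomial $\pi$ of degree $\operatorname{codim}U$, some real operator that agrees with $J_0$ on $O$ has characteristic polynomial $\chi_U\pi$.

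*Proof of Theorem 4.1.* We show that, for generic $\theta_i$, the space $\mathcal J_i$ contains an operator with simple spectrum. This is clear if $\deg\ell_i\le2$ or $\mathfrak g_i=0$. Otherwise, apply Lemma A.4 to the identity component of the orthogonal symmetry group of $\ell_i$.

After division by $\Delta$, the maximal minors of $\rho$ have a common complex zero set of codimension at least two. For generic real $(\theta_i,y)$, the line $\{\lambda\theta_i-y:\lambda\in\mathbb C\}$ misses this set. The greatest common divisor of the maximal minors of $\rho(\lambda\theta_i-y)$ is then $\Delta(\lambda\theta_i-y)$. This polynomial in $\lambda$ has simple roots, because $\Delta$ is squarefree and the line is generic.

Let $O=\mathfrak g_i\theta_i$. Since $\rho(\theta_i)$ is injective, we can choose $J_0$ with $J_0\xi\theta_i=\xi y$ for all $\xi\in\mathfrak g_i$. Then
$$(\lambda-J_0)\,\xi\theta_i=\xi(\lambda\theta_i-y),$$
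so $(\lambda-J_0)|_O$ is represented by $\rho(\lambda\theta_i-y)$.

Let $U$ be as in the pole assignment theorem, and extend a basis of $U$ to a basis of $O$. The wedge of the columns corresponding to $U$ is $\chi_U(\lambda)$ times a constant multivector. Hence $\chi_U$ divides every maximal minor, and so it has simple roots. Choosing $\pi$ with simple roots different from those of $\chi_U$ gives $J_i\in\mathcal J_i$ with simple spectrum.

Now take a generating $\theta$ whose components are all generic in this sense. Shift each $J_i$ by a multiple of $I$ so that their spectra are disjoint. By Lemma A.3, $\bigoplus_iJ_i$ is the restriction to $V$ of a training Jacobian. It has $k$ distinct eigenvalues, so $s\ge k$. $\square$
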